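# The Critical Mass of Political Advertising: Strategic Word of Mouth with and without Echo Chambers

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study when a small campaign can inform a large electorate through strategic word of mouth. There are two states, and each voter sends cheap-talk messages once, after hearing at most $k$ others. Suppose that nobody hears from the same voter by two routes, and that anyone may be a partisan of either side or an independent whose bias has a positive bounded density. Then advertising has a critical mass. Below it, in every equilibrium and however far messages travel, word of mouth at most doubles the effect of the campaign. For a symmetric electorate with a share $\lambda\le\sqrt3/2$ of uniformly distributed independents, the critical exposure rate is asymptotic to $1/(4k\lambda^2)$ as $k$ grows. Just above it, deep regular networks have an equilibrium in which almost all independents vote correctly. The critical mass can vanish if voters know each other's sides or, for large $k$, if they speak publicly in pairs with common sources and listeners. Finally, in the uniform electorate on deep regular networks of large degree, if advertising is cheap and voters simply announce their votes, parties buy approximately the critical mass.

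**Keywords:** Echo Chambers; Cheap Talk; Social Networks; Complex Contagion; Political Advertising.

**JEL Classification:** D72, D83, D85, M37.

## 1 Introduction

Social media promise a party that it can inform a few voters and let them inform the rest. If each informed voter tells several friends, the audience grows geometrically and the size of the initial campaign hardly matters. But the voters who carry the news care about who wins, they can lie, and their friends know it.

Giovanniello (2021) studies this tension in a model of advertising followed by voter-to-voter cheap talk. Credible information circulates in echo chambers made of independents who lean the same way. Her analysis has one step of communication, and voters know their friends' ideologies. She argues that further steps would leave her conclusions intact, and suggests that uncertainty about ideologies might force parties to advertise more.

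This paper allows many steps and uncertain ideologies together. I keep the two states of her model in which exactly one candidate is a moderate. Voters speak once, in order, and each takes into account the effect of her words on every later vote. Three results follow.

First, advertising has a critical mass. Suppose that each voter hears at most $k$ others and that the network is *echo-free*: no two voters are joined by two directed paths. Suppose also that anyone may be a partisan of either side, and that the biases of independents have a positive bounded density. Below an explicit exposure rate, word of mouth at most doubles the effect of advertising (Theorem 2). The bound holds in every equilibrium, for all finite message sets and for networks of any depth.

For a symmetric electorate with a share $\lambda\le\sqrt3/2$ of uniformly distributed independents, I find the exact threshold for large $k$ (Theorem 3). Slightly below $1/(4k\lambda^2)$, no equilibrium on any such network beats the factor two. Slightly above it, on deep regular networks, an equilibrium in which voters announce their votes leads almost all independents to the right choice.

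Second, the critical mass can be removed by an echo chamber, in either sense of the term. If sides are commonly known, news spreads like an epidemic among like-minded independents (Theorem 1). More surprisingly, knowledge of sides is unnecessary. On a regular network of sufficiently large degree, let voters speak publicly in pairs that share their sources and listeners. Then there is an equilibrium that amplifies an arbitrarily small campaign, even if nearly everyone is a partisan (Theorem 4).

Third, parties are drawn to the threshold. Consider the uniform electorate on a deep regular echo-free network of large degree, and equilibria in which voters announce their votes. If advertising is cheap, parties buy approximately the critical mass, and a positive share of the electorate stays almost uninformed (Theorem 5).

Galeotti and Mattozzi (2011) study advertising with truthful word of mouth. Cheap talk (Crawford and Sobel, 1982) is relayed along a chain in Ambrus, Azevedo and Kamada (2013). In Bloch, Demange and Kranton (2018), biased and unbiased agents pass on or block a rumour. In Gieczewski (2022), agents may withhold verifiable evidence, and learning is incomplete unless many are initially informed. Here voters can say anything and each combines many unreliable reports, which produces a jump in learning.

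The closest threshold result is that of Jackson, Malladi and McAdams (2026), where messages mutate at exogenous rates. When those rates are known, a sufficiently large degree permits learning from arbitrarily distant sources. Here distortion is an equilibrium outcome, and it worsens as the evidence weakens. No fixed degree overcomes it for all campaign sizes.

The underlying force has precedents. Actions that respond little to private information reveal it very slowly in Vives (1993). Ideology limits the informativeness of polls in Morgan and Stocken (2008). Diverse preferences hinder learning on sparse networks, and homophily helps, in Lobel and Sadler (2016). To my knowledge, the bound over all equilibria and the exact threshold are new.

Centola and Macy (2007) assume that adoption needs reinforcement and show that it then spreads over wide bridges. Theorems 2 and 4 give a strategic foundation for a similar contrast. Laclau, Renou and Venel (2020) show that two disjoint paths allow reliable transmission, using authentication keys and many rounds of two-way communication. My construction is one-way and unreliable, but it loses only a constant fraction of the signal at each step. Its use of shared randomness to reveal only the result of a comparison follows an idea of Feige, Kilian and Naor (1994).

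Section 2 sets up the model and Section 3 treats known sides. Section 4 analyses communication under uncertain ideologies, and Section 5 turns to the parties. Section 6 discusses the assumptions and Section 7 concludes. Proofs are collected in the Appendix.

## 2 The Model

*Parties.* Two parties, $L$ and $R$, compete in an election. One has a moderate candidate and the other an extremist. The state $\theta\in\{L,R\}$ names the party with the moderate, and the states are equally likely. That party advertises with intensity $x\in[0,1]$. Each voter is independently *exposed* with probability $x$, in which case she learns $\theta$. I take $x$ as given until Section 5.

*Voters.* There are finitely many voters. Voter $i$ privately knows her bias $b_i$. Her payoff is $\mathbf 1\{\theta=L\}-b_i$ if $L$ wins and $0$ if $R$ wins. Biases are bounded, and independent of each other, of the state and of exposures. A voter is an *$L$-partisan* if $b_i<0$, an *$R$-partisan* if $b_i>1$, and an *independent* if $b_i\in(0,1)$. The values $0$ and $1$ have probability zero.

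Up to normalization, these are Giovanniello's payoffs in the two states considered. If her moderate position is $m$, the bliss point $i$ corresponds to $b=\frac12+(2i-1)/m$.

**Definition 1.** Ideologies are *uncertain*, with parameters $(\varepsilon,\lambda,D)$, if for every voter:

- each kind of partisan has probability at least $\varepsilon>0$;
- the probability of being independent lies in $(0,\lambda]$;
- conditional on being independent, her bias has a density on $(0,1)$ with values in $(0,D]$.

The electorate is *uniform* if each voter is independent with probability $\lambda\in(0,1)$, with bias uniform on $(0,1)$, and is a partisan of each side with probability $\varepsilon=(1-\lambda)/2$.

Bliss points spread uniformly over Giovanniello's policy space give a uniform electorate with $\lambda=m/2<1/4$.

*Information Diffusion.* Voters are ordered. A commonly known network has links from earlier voters (*senders*) to later ones (*receivers*). A voter's receivers are partitioned into *audiences*. She sends each audience one costless message from a finite set with at least two elements. Messages are *private* if audiences are singletons, and *public* if she has a single audience.

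**Definition 2.** A network is *echo-free* if there is at most one directed path from any voter to any other. It is *$(k,T)$-regular* if it is echo-free and consists of equally large layers $0,\dots,T-1$, with links only between consecutive layers, such that voters have $k$ senders (except in the first layer) and $k$ receivers (except in the last).

Regular networks exist for all $k$ and $T$. Index each layer by $\{1,\dots,k\}^{T-1}$, and let a voter in layer $h$ hear those in layer $h-1$ whose index agrees with hers outside coordinate $h$.

*Timing.* The state, biases and exposures are drawn. Each voter in turn hears her senders, sends her messages and votes in secret. A party wins with probability equal to its vote share. A voter with posterior $p=\Pr(\theta=L)$ therefore votes for $L$ when $b_i<p$ and for $R$ when $b_i>p$.

**Definition 3.** An *equilibrium* is a perfect Bayesian equilibrium of the voters' game. Off the path, an unexposed voter may hold any belief about the state. Given the state, every voter retains the prior on the biases and exposures of those who are not her ancestors, and expects them to follow their strategies.

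Write $P_\theta$ and $E_\theta$ for probability and expectation in state $\theta$. I measure the information of voter $i$ by
$$y_i=P_L(i\text{ votes }L\mid i\text{ independent})-P_R(i\text{ votes }L\mid i\text{ independent}).$$
An independent votes for the moderate with probability $(1+y_i)/2$. Without communication, $y_i=x$.

## 3 Benchmark Model

Suppose first that each voter's *side* is commonly known. That is, everyone knows whether she is a partisan, an independent with $b_i<1/2$, or an independent with $b_i>1/2$. For an independent $i$, let $n_i$ count the voters, including $i$, who reach her by a path consisting of independents of her own side.

**Theorem 1.** *Suppose that sides are commonly known, messages are private and the network is echo-free. Then there is an equilibrium in which $y_i=1-(1-x)^{n_i}$ for every independent.*

This is Giovanniello's echo chamber with many steps and far-sighted senders. A left-leaning independent has no reason to invent good news about $R$, so she is believed when she reports it. Any $x>0$ informs a voter whose chamber is deep enough.

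## 4 Uncertain Ideologies and Echo Chambers

### 4.1 Pairwise Communication

Let $\Lambda(u)=1/(1+e^{-u})$. The *weight* of a message $m$ is $w(m)=\log[P_L(m)/P_R(m)]$.

**Lemma 1.** *Let ideologies be uncertain, the network echo-free and $x<1$. Fix an equilibrium, a sender and one of her audiences. The messages used on the path have finite weights, whose distinct values are denoted $w_1<\dots<w_r$. There are cut-offs $\tau_2<\dots<\tau_r$ such that, almost surely, a sender with bias $b$ and posterior log-odds $\ell\in[-\infty,\infty]$ sends weight at least $w_s$ if and only if*
$$b<\Lambda(\ell-\tau_s).$$
*If the electorate is uniform and $r\ge2$, then $\tau_r-\tau_2\le2(w_r-w_1)$.*

Partisans always use the strongest messages. An independent's message depends on a single index that mixes her evidence with her bias. The last inequality says that when messages are weak, the cut-offs nearly coincide, so a rich language is almost binary in use.

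For a given sender and audience, let $\Delta$ be the total variation distance between the message distributions in the two states, and let $J=E_Lw-E_Rw$. Let $K_i$ be the sum of $J$ over the messages that voter $i$ hears.

**Lemma 2.** *Under the assumptions of Lemma 1, $y_i\le x+DK_i/4$, and each message sent by $i$ satisfies*
$$\Delta\le\lambda\,(x+DK_i/4),\qquad J\le2\Delta^2/\varepsilon .$$

Thus the information a voter passes on is at most *quadratic* in the information she has. Weak hearsay changes the words only of those senders who were nearly indifferent, and the weaker it is, the fewer of them there are.

### 4.2 Social Networks without Echoes

**Theorem 2.** *Let ideologies be uncertain, and let the network be echo-free with at most $k$ senders per voter. Put $x^*=\varepsilon/(2kD\lambda^2)$. If $x<1$ and $x\le x^*$, then in every equilibrium and for every voter*
$$y_i\le\frac{2x}{1+\sqrt{1-x/x^*}}\le2x .$$
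*The same bound holds for any interior prior, and for exposure probabilities that depend on the voter and the state, provided that none exceeds $x$.*

The benchmark is therefore fragile. Start from known sides with bounded densities, and secretly redraw each bias from a uniform electorate with any fixed positive probability. Ideologies are now uncertain, and small campaigns fail however deep the chambers are.

In a uniform electorate, $x^*=(1-\lambda)/(4k\lambda^2)$. For example, with $\lambda=0.2$ and 250 senders per voter, a campaign that reaches 2 percent of voters leaves every $y_i$ at most $0.04$.

To locate the exact threshold, consider *sincere endorsements*: each voter announces the party she votes for. Let $\Sigma$ be a sum of $k$ independent $\pm1$ variables with mean $a$, and define
$$\Phi_\omega(a)=E\tanh(\omega\Sigma),\qquad \phi(a)=\Phi_{\operatorname{artanh}a}(a).$$

**Lemma 3.** *In a uniform electorate on a $(k,T)$-regular network, sincere endorsements form an equilibrium. The information of voters in layer $h$ satisfies*
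$$y_0=x,\qquad y_{h+1}=x+(1-x)\,\phi(\lambda y_h).\tag{1}$$

The main result shows that, asymptotically, no equilibrium on any echo-free network takes off with less advertising than this one.

**Theorem 3.** *Fix a uniform electorate with $\lambda\le\sqrt3/2$, and fix $\delta\in(0,1)$. For all sufficiently large $k$:*

*(i) If $x\le(1-\delta)/(4k\lambda^2)$, then $y_i\le2x$ for every voter, in every equilibrium, on every echo-free network with at most $k$ senders per voter.*

*(ii) If $x\ge(1+\delta)/(4k\lambda^2)$, then sincere endorsements on a $(k,T)$-regular network give $y_h\ge1-e^{-k\lambda^2/8}$ in all layers $h\ge H$, where $H$ does not depend on $x$ or $T$.*

While information is scarce, (1) is approximately $y\mapsto x+k\lambda^2y^2$. This map has a fixed point exactly when $4k\lambda^2x\le1$, and at the boundary the fixed point is $2x$. Once it disappears, information accumulates until most independents respond to what they hear.

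### 4.3 Social Networks with Echoes

The *doubled* $(k,T)$-regular network replaces each voter by two *twins*, and each link by the four links between the corresponding pairs. Twins have the same senders and receivers. They have independent biases and exposures, and do not talk to each other.

**Theorem 4.** *Consider a uniform electorate on a doubled $(k,T)$-regular network with public messages and $k\ge67/\varepsilon^4$. There is a finite message set, depending only on $\varepsilon$, such that for every $x\in(0,1)$ some equilibrium has*
$$y_i\ge1-e^{-k\varepsilon^4/32}$$
*for all voters in layers $h\ge1+3\log(1/(\lambda x))$.*

On an echo-free network with the same electorate, the same messages and the same number of senders, Theorem 2 gives $y_i\le2x$ for small $x$.

In the equilibrium, listeners count a story only when both twins tell it. Twins who have heard news favouring $L$ can coordinate on a story for $L$, whereas their stories for $R$ agree only by chance. A partisan can therefore suppress unwelcome news, but cannot fabricate welcome news. Partisans of the favoured side confirm the news however weak it is. The loss at each step is then linear rather than quadratic, and listening to many pairs more than offsets it.

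## 5 The Critical Mass and Parties' Advertising Strategies

### 5.1 Random Advertising

Now let the party with the moderate choose $x$ to maximize its winning probability minus $cx$, where $c>0$. Voters do not observe this choice. An *endorsement equilibrium* is an intensity $x$, common to both parties, that is optimal when voters expect $x$ and endorse sincerely. Let $Y$ be the average of the $y_i$.

In a uniform electorate the moderate wins with probability $(1+\lambda Y)/2$. Without communication, the party would choose $x=1$ if $c<\lambda/2$ and $x=0$ if $c>\lambda/2$.

**Theorem 5.** *Fix a uniform electorate, $c>0$ and $\delta>0$. On a $(k,T)$-regular network, for all sufficiently large $k$ and then all sufficiently large $T$:*

*(i) If $c<\lambda$, there is an endorsement equilibrium with*
$$|4k\lambda^2x-1|\le\delta,\qquad |Y-(1-c/\lambda)|\le\delta .$$
*If $c<\lambda/2$, every endorsement equilibrium satisfies these bounds.*

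*(ii) If $c>\lambda$, the only endorsement equilibrium has $x=0$.*

Well above the critical mass, word of mouth does the party's work, and the party gains by secretly cutting its budget. Below it, cheap advertisements pay for themselves. At the threshold, news stalls for many steps before taking off, and during those steps a marginal advertisement has twice its direct effect. The length of the stall adjusts until the party is indifferent, much as the share of informed traders does in Grossman and Stiglitz (1980).

For $c<\lambda/2$, sincere word of mouth thus *lowers* average information, from $1$ to about $1-c/\lambda$.

### 5.2 Targeted Advertising

By the last sentence of Theorem 2, on an echo-free network with uncertain ideologies, a campaign that targets network positions takes off only if it exposes someone at a rate above $x^*$. It need not expose many.

**Remark 1.** Take a uniform electorate on a $(k,T)$-regular network with $k\lambda^2\ge6$. If the party is known to expose all of layer $0$ and nobody else, sincere endorsements give $y_h\ge1-e^{-k\lambda^2/8}$ in every layer. Only a share $1/T$ of voters is exposed.

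## 6 Discussion

The restriction to two states matters for Lemma 1, which orders messages by a single weight. Because Theorem 2 allows any interior prior and one-sided exposure, it also covers Giovanniello's preferences when one party's candidate is known, as with an incumbent. I do not treat her full four-state model, where voters could trade off claims about the two candidates.

Each voter speaks once, and winning probabilities are linear in votes. Linearity lets a sender add up her effects on different listeners. Repeated conversation and exact majority pivotality are outside the analysis.

Theorem 4 is an existence result for one family of networks, and its constant is not optimized. It does not classify all networks with echoes. Theorem 5 concerns sincere endorsements only. The upper bounds in Theorems 2 and 3 need no equilibrium selection.

## 7 Conclusion

In the model studied here, strategic voters with uncertain ideologies cannot amplify a small campaign on an echo-free network of bounded degree. For uniform electorates with $\lambda\le\sqrt3/2$, the required exposure is asymptotically $1/(4k\lambda^2)$. Knowing the sender's side can remove this requirement, and so can comparing two senders with common sources. Both are features of echo chambers, which are usually blamed for confining information. Here they are what allows scarce information to travel.

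## Appendix

**Preliminaries.** On an echo-free network, the messages heard by a voter are independent given the state, because her senders have disjoint ancestries. Each descendant of $i$ is affected by only one of $i$'s messages. Given the state, all other inputs along the path to that descendant are independent of what $i$ knows, since otherwise some voter would reach the descendant by two paths.

Let $A^\theta(m)$ be the expected number of $L$-votes in state $\theta$ among an audience and its descendants after message $m$. It follows that a sender with posterior $p$ maximizes, audience by audience,
$$p(1-b)A^L(m)-(1-p)\,b\,A^R(m).\tag{2}$$
When a construction uses only two messages, split the message set into two classes and let senders randomize uniformly within each class.

**Proof of Theorem 1.** Senders babble on every link, except those between independents of the same side. On such a link a left-leaning sender raises an alarm if she saw $R$'s advertisement, or if she heard an alarm from her side and did not see $L$'s advertisement. She then has $p=0$. Otherwise she stays silent and has $p\ge1/2>b$, since these alarms never occur in state $L$. Right-leaning independents behave symmetrically.

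Let $B^\theta\ge0$ be the expected number of $L$-votes lost through an alarm. In state $L$, the alarm changes the vote of a descendant in the chamber exactly when nobody on the path, from the receiver to that descendant, is exposed. In state $R$ this condition is still necessary. Hence $B^L\ge B^R$.

By (2), the gain from silence is $p(1-b)B^L-(1-p)bB^R$. It is nonnegative when $p>b$ and nonpositive when $p=0$, so the strategies are optimal. A left-leaning voter $i$ always votes $L$ in state $L$. She does so in state $R$ with probability $(1-x)^{n_i}$. ∎

**Proof of Lemma 1.** The proof allows any interior prior and any exposure probabilities $x_i^\theta\le x<1$.

An *observation* $I$ of voter $j$ consists of her exposure and the messages she hears. Let $Z_j^\theta(I)$ be the expected number of $L$-votes cast in state $\theta$ by $j$ and her descendants when she acts on $I$, averaged over her bias. Put $F_j(\ell)=\Pr(b_j<\Lambda(\ell))$, which is strictly increasing on $[-\infty,\infty]$. I prove the lemma by backward induction, together with two claims.

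(a) On the path, $Z_j^\theta(I)=V_j^\theta(\ell(I))$, where $V_j^\theta$ is a constant plus a nonempty finite positive combination of translates of $F_j$.

(b) For every $I$, on or off the path, $Z_j^R(I)\ge V_j^R(-\infty)$ and $Z_j^L(I)\le V_j^L(+\infty)$.

Both hold with $V_j^\theta=F_j$ if $j$ has no receivers. Suppose that they hold for the receivers of $i$, and fix an audience.

The event that nobody is exposed has positive probability in both states, and on it play does not depend on the state. So $i$ has an observation $I_0$ with positive probability in both states.

*Step 1: weights are finite.* Let $m'$ be a message that $L$-partisans send with positive probability at $I_0$. Its weight is finite. Suppose that some $m$ has positive probability only in state $L$. Take a receiver $j$ in the audience, and let $o$ be the rest of her observation.

If $P_L(o)>0$, then $(m,o)$ and $(m',o)$ are both on the path, and the first gives $\ell=+\infty$. By (a), $Z_j^\theta(m,o)\ge Z_j^\theta(m',o)$ in both states. The inequality is strict if also $P_R(o)>0$, and such an $o$ exists.

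If $o$ has positive probability only in state $R$, then $(m',o)$ is on the path and gives $\ell=-\infty$. By (b), $Z_j^R(m,o)\ge Z_j^R(m',o)$.

Thus $A^\theta(m)>A^\theta(m')$ in both states, which contradicts the optimality of $m'$. The weight $-\infty$ is excluded in the same way, using $R$-partisans.

*Step 2: cut-offs.* Let $O_j$ be the posterior log-odds given $o$ alone. For an on-path message of weight $w$, (a) gives
$$A^\theta(m)=A^\theta(w):=\sum_jE_\theta V_j^\theta(w+O_j).\tag{3}$$
This is strictly increasing in $w$, because $O_j$ is finite with positive probability.

At on-path observations, on-path messages are used almost surely. By (2), $L$-partisans and independents with $\ell=+\infty$ choose $w_r$. Likewise, $R$-partisans and independents with $\ell=-\infty$ choose $w_1$. Any other independent maximizes
$$e^uA^L(w_s)-A^R(w_s),\qquad u=\ell-\Lambda^{-1}(b).$$
These are lines in $e^u$ with strictly increasing slopes and strictly decreasing intercepts. Each interior weight is used with positive probability and $u$ has no atoms. Every line is therefore optimal on an interval of positive length. The intervals are separated by increasing cut-offs satisfying
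$$e^{\tau_s}=\frac{A^R(w_s)-A^R(w_{s-1})}{A^L(w_s)-A^L(w_{s-1})}.\tag{4}$$

*Step 3: the induction.* Claim (a) holds for $i$ with
$$V_i^\theta(\ell)=F_i(\ell)+\sum_{\text{audiences}}\Big[A^\theta(w_1)+\sum_{s\ge2}\big(A^\theta(w_s)-A^\theta(w_{s-1})\big)F_i(\ell-\tau_s)\Big].$$

For (b), let $m$ be any message, possibly off the path. At $I_0$ the index $u$ has full support. Since $w_r$ is optimal for large $u$, we have $A^L(m)\le A^L(w_r)$, and equality implies $A^R(m)\ge A^R(w_r)$. Letting $u\to-\infty$ gives $A^R(m)\ge A^R(w_1)$.

Whatever her belief, an $L$-partisan votes $L$ and chooses a message at least as good as $w_r$ in (2). By the preceding facts, this message has $A^R(m)\ge A^R(w_r)$. Every other type's message has $A^R(m)\ge A^R(w_1)$. Averaging over biases gives $Z_i^R(I)\ge V_i^R(-\infty)$. The other inequality is symmetric.

*Step 4: the cut-offs are close.* In a uniform electorate $F_j=\varepsilon+\lambda\Lambda$. By (3), the derivative $(A^\theta)'$ is a positive combination of translates of $\Lambda'$. Since $|\Lambda''|\le\Lambda'$, the function $\log(A^\theta)'$ is 1-Lipschitz.

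By (4) and Cauchy's mean value theorem, $\tau_s$ is the value of $\log(A^R)'-\log(A^L)'$ at a point of $[w_1,w_r]$. Hence $\tau_r-\tau_2\le2(w_r-w_1)$. ∎

**Proof of Lemma 2.** Again allow any interior prior and exposures $x_i^\theta\le x$. Let $W$ be the sum of the weights heard by $i$. It is the log-likelihood ratio of those messages, so
$$Q(u):=P_L(W>u)-P_R(W>u)\ge0,\qquad\int Q=E_LW-E_RW=K_i.$$
If $i$ is unexposed, her log-odds are $W+\ell_0$ for a constant $\ell_0$.

The function $G(u)=\Pr(b_i<\Lambda(u)\mid\text{independent})$ is increasing and $D/4$-Lipschitz. Fix $\tau$ and put $g_\theta=E_\theta G(W+\ell_0-\tau)$. Let $\Gamma(\tau)$ be the difference between the two states in the probability that an independent has $b_i<\Lambda(\ell-\tau)$. Then $g_L\ge g_R$ and
$$\Gamma(\tau)=x_i^L(1-g_L)+x_i^Rg_R+g_L-g_R\le x+\int G'(u+\ell_0-\tau)\,Q(u)\,du.\tag{5}$$
The right side is at most $x+DK_i/4$, and $y_i=\Gamma(0)$.

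If $r=1$, then $\Delta=J=0$. Otherwise the total variation distance is attained on an upper set of weights. Lemma 1 then gives $\Delta\le\lambda\max_s\Gamma(\tau_s)$.

Write $P_\theta(w_s)$ for the probability of sending weight $w_s$. Since $\log t\le t-1$, we have $w_r\le\Delta/P_R(w_r)$ and $-w_1\le\Delta/P_L(w_1)$. Therefore
$$J\le\Delta\,(w_r-w_1)\le\Delta^2\Big(\frac1{P_R(w_r)}+\frac1{P_L(w_1)}\Big).\tag{6}$$
Partisans make both probabilities at least $\varepsilon$. This proves the lemma, and also shows that $|w_s|\le\Delta/\varepsilon$ for all $s$. ∎

**Proof of Theorem 2.** The number $\bar y=2x/(1+\sqrt{1-x/x^*})$ solves $\bar y=x+\bar y^2/(4x^*)$. Suppose that every message heard by $i$ has $\Delta\le\lambda\bar y$. By Lemma 2,
$$x+\frac{DK_i}4\le x+\frac{kD\lambda^2}{2\varepsilon}\,\bar y^2=\bar y.$$
Hence $y_i\le\bar y$, and every message sent by $i$ has $\Delta\le\lambda\bar y$. Induction along the speaking order completes the proof. Lemmas 1 and 2 were proved for general priors and exposures, so the last assertion also follows. ∎

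**Proof of Lemma 3.** Code endorsements as $\pm1$. By symmetry, those of layer $h$ have mean $\pm\lambda y_h$ in the two states. Their weights are $\pm2\omega_h$, where $\omega_h=\operatorname{artanh}(\lambda y_h)\ge0$. An unexposed independent who hears the sum $\Sigma$ votes $L$ with probability $(1+\tanh(\omega_h\Sigma))/2$. This gives (1). For $x\in\{0,1\}$, use the same beliefs off the path.

All strategies are monotone in the endorsements heard. Switching an endorsement from $R$ to $L$ therefore raises the expected number of $L$-votes by some $B\ge0$, which by symmetry is the same in both states. By (2), the gain from switching is $(p-b)B$. Sincerity is thus optimal. ∎

The remaining proofs use the following facts.

**Lemma 4.** *(a) For $\omega\ge0$, the function $\Phi_\omega$ is nondecreasing and concave on $[0,1]$ and vanishes at $0$. The same is true of $\mu(a)=E\operatorname{sign}\Sigma$.*

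*(b) The function $\phi$ is nondecreasing on $[0,1)$, and*
$$\phi(a)\ge\frac{ka^2}{1+ka^2},\qquad\phi(a)\ge1-e^{-ka^2/2}.$$

**Proof.** (a) Let $\Sigma'$ be a sum of $k-1$ of the variables. Then
$$\Phi_\omega'(a)=kE\psi(\Sigma'),\qquad\psi(s)=\frac12\int_{s-1}^{s+1}\omega\operatorname{sech}^2(\omega t)\,dt.\tag{7}$$
The function $\psi$ is nonnegative, even and nonincreasing in $|s|$. The probability of $|\Sigma'|=s$ is proportional to $\cosh(s\operatorname{artanh}a)$ times a factor independent of $a$. So $|\Sigma'|$ increases with $a$ in the likelihood ratio order, and $\Phi_\omega'$ is nonincreasing. Letting $\omega\to\infty$ gives the claim for $\mu$.

(b) Code the state as $\tilde\theta=\pm1$, and give the $k$ signals mean $\tilde\theta a$. With $\omega=\operatorname{artanh}a$, the posterior mean is $M=\tanh(\omega\Sigma)$. Thus $\phi(a)=E[\tilde\theta M]=EM^2$. Garbling lowers $EM^2$, which gives monotonicity.

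Since $E[M\Sigma]=ka$ and $E\Sigma^2\le k(1+ka^2)$, the Cauchy–Schwarz inequality gives the first bound. The second follows from
$$1-\phi(a)=E\operatorname{sech}^2(\omega\Sigma)\le E\operatorname{sech}(\omega\Sigma)=(1-a^2)^{k/2}.\qquad∎$$

**Proof of Theorem 3.** Write $\kappa=k\lambda^2$ and $z=4\kappa x$. Constants in $O(\cdot)$ depend only on $\lambda$.

*Part (i).* I show by induction that every message has $\Delta\le2\lambda x$ and $J\le4x/k$. Suppose that this holds for the messages heard by $i$, so that $K_i\le4x$. Lemma 2 gives $y_i\le2x$, and $\Delta\le2\lambda x$ for her messages. It remains to bound $J$ when $r\ge2$.

All weights that $i$ hears or sends are $O(x)$, and $x=O(1/k)$. Also $|E_\theta W|\le4x$, because $E_LW\ge0\ge E_RW$. Hoeffding's inequality gives
$$E_\theta|W|=O(k^{-1/2}),\qquad E_\theta|W|^3=O(k^{3/2}x^3)=O(xk^{-1/2}).$$
On profiles of messages heard, $P_L-P_R=(P_L+P_R)\tanh(W/2)$. Hence
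$$\int|u|\,Q(u)\,du=\tfrac12(E_L-E_R)\big[W|W|\big]\le\tfrac14(E_L+E_R)|W|^3=O(xk^{-1/2}).$$
Here $G=\Lambda$ and $\ell_0=0$. Since $\Lambda'$ is even and Lipschitz, (5) yields, uniformly in $\tau$,
$$\Gamma(\tau)\le x\big[1+4\Lambda'(\tau)+O(k^{-1/2})\big].$$

Put $\rho=2\Lambda(-\tau_2)-1$, so that $4\Lambda'(\tau_2)=1-\rho^2$. By Lemma 1, all cut-offs lie within $O(1/k)$ of $\tau_2$. Consequently
$$\Delta\le\lambda x\big[2-\rho^2+O(k^{-1/2})\big],$$
$$P_R(w_r)=\varepsilon+\lambda(1-x)E_R\Lambda(W-\tau_r)=\tfrac12(1+\lambda\rho)+O(k^{-1/2}),$$
and likewise $P_L(w_1)=\frac12(1-\lambda\rho)+O(k^{-1/2})$. Substituting into (6),
$$J\le4\lambda^2x^2\Big[\frac{(2-\rho^2)^2}{1-\lambda^2\rho^2}+O(k^{-1/2})\Big].$$
As $\lambda^2\le3/4$, we have $(2-\rho^2)^2\le4-3\rho^2\le4(1-\lambda^2\rho^2)$. Thus $J\le(4x/k)\,z\,(1+O(k^{-1/2}))$. Since $z\le1-\delta$, this is at most $4x/k$ for large $k$.

*Part (ii).* By Lemma 4(b), the sequence $y_h$ is nondecreasing and
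$$y_{h+1}-y_h\ge\frac{x-y_h+\kappa y_h^2(1-y_h)}{1+\kappa y_h^2}.$$
Let $\kappa\ge8$ and $u_h=\kappa y_h$. If $u_h\le2$, then
$$y_{h+1}-y_h\ge\frac1{2\kappa}\Big[\frac{z-1}4+\Big(u_h-\frac12\Big)^2-\frac8\kappa\Big].\tag{8}$$
(When the bracket is negative, this follows from monotonicity.) If $2/\kappa<y_h<1/2$, then $\kappa y_h(1-y_h)\ge3/2$, and so
$$y_{h+1}-y_h\ge\kappa^{-2}.\tag{9}$$
For $z\ge1+\delta$ and $\kappa\ge64/\delta$, these increments are bounded below by a positive number independent of $x$ and $T$. So $y_h$ reaches $1/2$ within a bounded number of steps. Thereafter Lemma 4(b) gives $y_{h+1}\ge1-e^{-\kappa/8}$. ∎

**Proof of Theorem 4.** Choose an odd $n=2\nu+1\ge2/\varepsilon^2$. Then $\nu\ge1/\varepsilon$. A *word* is an element of $\{-\nu,\dots,\nu\}$. A message consists of an $L$-word, an $R$-word and a permutation of the words. Every voter draws her permutation uniformly and independently.

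*Step 1: strategies.* In layer $0$, the first twin's $L$-word is $0$ if she votes $L$, and is uniform on the nonzero words otherwise. The pair's *score* is $+1$ or $-1$ accordingly. All other words in this layer are uniform.

In later layers, a pair's score is
$$\mathbf 1\{\text{its }L\text{-words match}\}-\mathbf 1\{\text{its }R\text{-words match}\}.$$
Both twins observe the sum $S$ of the scores of their $k$ sender pairs. They also observe the permutation $\pi$ posted by one designated sender. If $S=0$, they choose all words uniformly.

If $S=j>0$, they choose their $R$-words uniformly, and each twin either *confirms* or *withholds*. To confirm, she uses the $L$-word $\pi(0)$. To withhold, the first twin uses $\pi$ of a uniform positive word, and the second uses $\pi$ of a uniform negative word. The $L$-words thus match exactly when both confirm.

An exposed twin confirms if she prefers $L$. An unexposed twin in layer $h$ confirms if $b<t_{h,j}$. Play after $S<0$ is the mirror image. The cut-offs, for $1\le h\le T-2$, range over the compact convex set $\mathcal C$ defined by $0\le t_{h,1}\le\dots\le t_{h,k}\le1$.

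With cut-off $t$, the probabilities of confirming after $S>0$ are
$$q^R(t)=\varepsilon+\lambda(1-x)t,\qquad q^L(t)=q^R(t)+\lambda x.$$

*Step 2: beliefs.* Fix any cut-offs in $\mathcal C$. The receivers of a pair do not observe the permutation that it uses. Given the two match indicators, its words are therefore uniform over the compatible configurations, whatever the state. Different sender pairs are independent given the state.

By symmetry, two matches or no match have weight zero. So the messages of a pair in layer $h$ have joint weight $\bar w_h$ times its score, for some finite $\bar w_h$. This is also true in layer $0$. An unexposed voter in layer $h+1$ has log-odds $\bar w_hS$. Every profile of messages she can hear has positive probability in both states.

*Step 3: amplification.* Let $a_h$ be the mean score in state $L$, so that $a_0=\lambda x$ and $\bar w_h$ has the sign of $a_h$. Put $\xi=\varepsilon^2/2\le\varepsilon^2-1/n$. If $a_{h-1}>0$, then $P_L(S=j)\ge P_L(S=-j)$ for $j>0$. Hence
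$$\begin{aligned}a_h&=\sum_{j\ge1}\Big[P_L(S=j)\big(q^L(t_{h,j})^2-\tfrac1n\big)-P_L(S=-j)\big(q^R(t_{h,j})^2-\tfrac1n\big)\Big]\\&\ge\xi\,\big[P_L(S>0)-P_R(S>0)\big].\end{aligned}$$
The last bracket is the total variation distance between the laws of the $k$ scores in the two states. Replacing zero scores by fair coins and taking a majority shows that it is at least $\mu(a_{h-1})$.

By Hoeffding's inequality, $\mu(\xi/2)\ge1-2e^{-k\xi^2/8}\ge3/4$. Since $\mu$ is nondecreasing and concave,
$$a_h\ge\tfrac32\min\{a_{h-1},\xi/2\}.$$
So every $\bar w_h$ is positive, and $a_h\ge\xi/2$ once $h\ge3\log(1/(\lambda x))$.

A voter in the next layer has $y_i\ge EM^2$, where $M$ is the posterior mean of $\tilde\theta$ given the scores. The same replacement by coins and Lemma 4(b) give $y_i\ge\phi(\xi/2)\ge1-e^{-k\varepsilon^4/32}$. This holds for all cut-offs in $\mathcal C$.

*Step 4: choosing the cut-offs.* In each state, a pair's score increases stochastically with $S$, because the cut-offs are ordered and $(q^\theta)^2>1/n$. The probability of voting $L$ increases strictly with $S$. So the expected number of $L$-votes among a pair's descendants increases strictly with its score.

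Let $B_h^\theta>0$ be the increase caused by a match of $L$-words in layer $h$, averaged over a chance match of $R$-words. It is continuous in the cut-offs, and so is $\bar w_h$. Define $t'_{h,j}\in(0,1)$ as the solution of
$$\Lambda^{-1}(t')-\log\frac{q^L(t')}{q^R(t')}=\bar w_{h-1}\,j+\log\frac{B_h^L}{B_h^R}.\tag{10}$$
The left side increases strictly and continuously from $-\infty$ to $\infty$. The right side increases with $j$. Thus $t\mapsto t'$ maps $\mathcal C$ continuously into itself. By Brouwer's theorem it has a fixed point, which I now use.

*Step 5: incentives.* A posted permutation does not affect the distribution of later scores or votes. Against a partner's uniform word, every word matches with probability $1/n$, independently of the state and of the other match. The prescribed randomizations in these components are therefore optimal. In layer $0$, sincerity is optimal by the argument of Lemma 3, and the other components have no effect.

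It remains to consider the $L$-word after $S=j>0$. Put $\alpha=p(1-b)B_h^L$ and $\beta=(1-p)bB_h^R$. Up to a common constant and a positive scale factor, the twin's payoffs are:

- $0$ from any of her own withholding words;
- $\alpha q^L-\beta q^R$ from confirming;
- $[\alpha(1-q^L)-\beta(1-q^R)]/\nu$ from any of her partner's withholding words.

By (10), the prescribed choice between the first two is optimal for unexposed independents. It is also optimal for partisans and exposed voters, by the signs of $\alpha$ and $\beta$.

If $b>1$, the third payoff is nonpositive. If $b<1$, then $\alpha\ge0$, so the third payoff is at most $(\alpha-\beta)(1-q^R)/\nu$. This is nonpositive when $\alpha\le\beta$. When $\alpha>\beta$, it is at most $(\alpha-\beta)\varepsilon\le\alpha q^L-\beta q^R$. No deviation is profitable. ∎

**Proof of Theorem 5.** Keep the notation $\kappa,z,u_h,\omega_h$.

*Step 1: the party's problem.* Suppose that voters expect $x$ and the party chooses $x'$. An independent in layer $h$ then supports it with probability $(1+v_h)/2$, where $v_0=x'$ and
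$$1-v_{h+1}=(1-x')\big(1-\Phi_{\omega_h}(\lambda v_h)\big).$$
A product of nonnegative, nonincreasing convex functions has the same three properties. By Lemma 4(a) and induction, each $v_h$ is nondecreasing and concave in $x'$.

Its derivative $d_h$ at $x'=x$ satisfies $d_0=1$ and
$$d_{h+1}=1-\phi(\lambda y_h)+(1-x)\gamma_hd_h,\qquad\gamma_h=\lambda\Phi'_{\omega_h}(\lambda y_h)\in[0,k].\tag{11}$$
Let $\bar d$ be the average of the $d_h$. It is continuous in $x$. By concavity, an interior $x$ is an equilibrium if and only if $\bar d=2c/\lambda$. At $x=0$ the condition is $\bar d\le2c/\lambda$, and at $x=1$ it is $\bar d\ge2c/\lambda$.

*Step 2: estimates.* In (7), $\omega[1-\omega^2(|s|+1)^2]\le\psi(s)\le\omega$. If $u_h\le2$ and $0\le a\le\lambda y_h$, then $\omega_h=O(1/k)$ and $E(|\Sigma'|+1)^2=O(k)$. Hence
$$\gamma_h=u_h\,(1+O(1/k)),\qquad\kappa\,\phi(\lambda y_h)=u_h^2\,(1+O(1/k)).\tag{12}$$

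If $y_h\ge1/2$, concavity gives $\gamma_h\le4[1-\Phi_{\omega_h}(\lambda y_h/2)]$. By Hoeffding's inequality, both $\gamma_h$ and $1-\phi(\lambda y_h)$ then tend to zero uniformly as $k\to\infty$.

*Step 3: below the threshold.* Fix a small $\eta>0$. If $z\le1-\eta$ and $k$ is large, then (1), (12) and induction give $u_h\le1/2$ for all $h$. By (11),
$$1-O(1/k)\le\bar d\le2+O(1/k).\tag{13}$$

*Step 4: at or above the threshold.* Let $z\ge1-\eta$. Call layer $h$ *high* if $y_h\ge1/2$. Call it *critical* if $u_h\le2$ and $(z-1)/4+(u_h-\frac12)^2\le\eta$. For large $k$, (8) and (9) bound the number of other layers independently of $x$ and $T$.

Since $y_h$ is monotone, the critical layers are consecutive, and so are the high ones. Critical layers exist only if $z\le1+4\eta$, and they satisfy $|u_h-\frac12|\le2\sqrt\eta$. For small $\eta$ and large $k$, (11) and Step 2 give
$$|d_{h+1}-2|\le\tfrac34|d_h-2|+O(\sqrt\eta+1/k)\quad\text{at critical layers},$$
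$$d_{h+1}\le\tfrac12d_h+o(1)\quad\text{at high layers},$$
where $o(1)$ refers to $k\to\infty$. At the boundedly many other layers, $d_{h+1}\le1+kd_h$. So $d_h$ is bounded independently of $x$ and $T$.

Let $f$ be the share of critical layers. Averaging over layers,
$$\bar d=2f+e_1,\qquad Y=1-f+e_2.\tag{14}$$
The errors $e_1,e_2$ are arbitrarily small, uniformly in $x$, if one takes $\eta$ small, then $k$ large, then $T$ large.

*Step 5: equilibria.* If $c>\lambda$, then (13) and (14) give $\bar d<2c/\lambda$ for every $x$. This proves (ii).

Let $c<\lambda$. At $z=1-\eta$ there are no high layers, so $\bar d$ is close to $2$. At $x=1$ all layers are high, so $\bar d$ is close to $0$. By continuity there is an equilibrium in between.

Every equilibrium with $z\ge1-\eta$ is interior. By (14), it has $f$ close to $c/\lambda>0$. Hence $z\le1+4\eta$ and $Y$ is close to $1-c/\lambda$. If $c<\lambda/2$, then (13) excludes equilibria with $z<1-\eta$. This proves (i). ∎

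**Proof of Remark 1.** The proof of Lemma 3 allows exposure rates that depend on the layer. It gives $y_0=1$ and $y_{h+1}=\phi(\lambda y_h)$. By Lemma 4(b), $y_h\ge1/2$ implies $y_{h+1}\ge1-e^{-k\lambda^2/8}\ge1/2$. ∎
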